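# A factor-of-three limit on the advantage of the committor over counting for estimating transition rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate of transitions between two stable states can be estimated from an equilibrium trajectory either by counting transitions or by minimizing a variational expression for the committor. The second approach also uses the many failed attempts, and we determine how much precision they can supply. For every stationary finite Markov chain, with or without detailed balance, the asymptotic variance of counting exceeds the smallest attainable variance by an explicit amount that is less than one third of the rate. Under detailed balance, no estimator reduces the variance by a factor of more than $1+2/(1-3p)^2$, where $p<1/3$ is the fraction of time spent on transition paths. This bound is sharp, tends to three for rare transitions, and has a finite-sample counterpart that covers biased estimators. We also obtain the asymptotic variance of the exact multiple-time-step variational estimator at every lag time. This estimator is optimal at a single time step, and it reduces to counting once the lag time greatly exceeds the mean transition path time.

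## 1 Introduction

Suppose that an equilibrium trajectory of $T$ time steps makes $N_{AB}$ transitions from a state $A$ to a state $B$ and $N_{BA}$ transitions back. The simplest estimate of the transition rate $\Phi$ is

$$\Phi_{\rm emp}=\frac{N_{AB}+N_{BA}}{2T}.\tag{1}$$

This estimate discards every excursion that returns to the state from which it came. Transition path theory [1] offers a way to use those excursions through the committor $q$, the probability of reaching $B$ before $A$. When the dynamics $X_t$ satisfy detailed balance,

$$\Phi=\min_u \tfrac12\,\mathbb E[(u(X_1)-u(X_0))^2],\tag{2}$$

where $u=0$ on $A$ and $u=1$ on $B$, and the minimizer is $q$.

Lorpaiboon, Weare, and Dinner [2] extended (2) to an arbitrary lag time $\tau$ by stopping trajectories at $A$ and $B$. They call the resulting loss the exact variational committor-based neural network (EVCN) loss. Krivov [3] had earlier used the lag independence of squared committor displacements along such segments to validate reaction coordinates. Ref. 2 analyzes the bias due to an imperfect committor and tests the rates against (1). Here we ask whether the variational rate is more precise than the count against which it is tested, and how much more precise any estimate can be.

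Earlier results allow a very large advantage. Estimators that exploit the Markov property are at least as efficient as direct averages [4]. Cheikhi and Russo [5] expressed the gain through a trajectory pooling coefficient, and showed that it can be enormous or absent. Cheng and Weare [6] proved that the gain for committors and first passage times can be exponential in the system size when short trajectories are started throughout the state space (see also Ref. 7). They observed numerically that the errors grow exponentially again when the starting points have equilibrium weights. None of these results, to our knowledge, bounds the advantage over (1) on an equilibrium trajectory by a universal constant. In this article, we obtain such a bound with the optimal constant.

Section 2 states the results, and Appendices A–E prove them. Section 3 shows that the constants and hypotheses cannot be improved in several respects and evaluates the bounds for the datasets of Ref. 2. Section 4 discusses implications for sampling.

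## 2 Methods

We establish three main results.

- Without detailed balance, we derive (5) and (7), which give the part of the variance of counting that can be removed and bound it by $\Phi/3$.
- With detailed balance, we derive (9), a sharp bound on the factor that any estimator can gain, and (11), a lower bound on the error for finite data.
- We derive (15), the variance of the one-lag and two-lag EVCN estimators, and (17), which confines their advantage to lag times on the order of the transition path time or shorter.

Throughout, $X_t$ ($t\in\mathbb Z$) is a stationary irreducible Markov chain on a finite set, with transition matrix $P$ and stationary distribution $\pi$. The time step is one. The sets $A$ and $B$ are disjoint and nonempty, and $D=(A\cup B)^{\mathsf c}$. No constant in our bounds depends on the number of states.

### 2.1 Committors and counting

Let $S_t$ be the first time at or after $t$, and $\bar S_t$ the last time at or before $t$, at which the chain is outside $D$. The label $C_t=\mathbb 1_A(X_{\bar S_t})$ records whether the chain last visited $A$. The forward and backward committors are

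$$q(x)=\mathbb E[\mathbb 1_B(X_{S_t})\mid X_t=x],\qquad \bar q(x)=\mathbb E[C_t\mid X_t=x].$$

Detailed balance implies $\bar q=1-q$. We write $q_t=q(X_t)$, and similarly for other functions, and we set

$$\Delta_t=q_{t+1}-q_t,\qquad e_t=C_t-\bar q_t .$$

Note that $e_t=0$ unless $X_t\in D$. The Markov property gives

$$\mathbb 1_D(X_t)\,\mathbb E[\Delta_t\mid X_{\le t}]=0,\qquad \mathbb 1_D(X_{t+1})\,\mathbb E[\bar q_{t+1}-\bar q_t\mid X_{\ge t+1}]=0,\qquad \mathbb E[e_t\mid X_{\ge t}]=0.\tag{3}$$

The rate is $\Phi=\mathbb E[C_0\mathbb 1_B(X_1)]$. We write $n=T\Phi$ for the expected number of transitions from $A$ to $B$, and $\sigma_{\rm emp}^2=\lim_{T\to\infty} T\operatorname{Var}\Phi_{\rm emp}$.

### 2.2 The removable variance

In this subsection we do not assume detailed balance. The count splits into two sums,

$$T\Phi_{\rm emp}=\sum_{t=0}^{T-1}\bar q_t\Delta_t+\sum_{t=0}^{T-1}e_t\Delta_t+O(1),\tag{4}$$

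with a remainder bounded by an absolute constant. The second sum is uncorrelated with every sum of functions of single steps (Appendix A). Therefore

$$\sigma_{\rm emp}^2=\sigma_*^2+G,\qquad G=\mathbb E[\bar q_0(1-\bar q_0)\Delta_0^2],\tag{5}$$

where $\sigma_*^2=\lim_{T\to\infty} T^{-1}\operatorname{Var}\sum_{t=0}^{T-1}\bar q_t\Delta_t$.

The quantity $\sigma_*^2$ is the smallest attainable variance in the usual local minimax sense (Appendix B). Specifically, there is a smooth family $P_\theta$ with $P_0=P$ and the same allowed jumps as $P$ such that every sequence of estimators $\hat\Phi_T$ satisfies

$$\lim_{a\to0}\ \liminf_{T\to\infty}\ \sup_{|\theta|\le a}\ T\,\mathbb E_\theta[(\hat\Phi_T-\Phi_\theta)^2]\ge\sigma_*^2.\tag{6}$$

Here $\Phi_\theta$ is the rate of $P_\theta$. The estimator may know $P$, its committors, and everything about the family except the value of $\theta$. If $P$ satisfies detailed balance, the family can be chosen to satisfy it too. Conversely, the rate computed from the empirical transition matrix is asymptotically normal with variance $\sigma_*^2/T$.

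The removable variance $G$ obeys an exact identity (Appendix A). With $d=q+\bar q-1$,

$$G=\frac{\Phi}{3}-\mathbb E\Big[\Delta_0^2\Big(d_0+\frac{\Delta_0}{3}\Big)^2\Big]-\frac1{18}\mathbb E[\Delta_0^4]\ <\ \frac\Phi3 .\tag{7}$$

Thus **the best possible analysis lowers the asymptotic relative variance of counting by less than $1/(3n)$**. This holds for any barrier height, any number of pathways, and any number of failed attempts. Under detailed balance, $d=0$ and $G=\Phi/3-\mathbb E[\Delta_0^4]/6$, so the limit is approached when the committor changes in small steps.

### 2.3 A bound for all estimators under detailed balance

Converting (7) into a bound on the ratio of variances requires a lower bound on $\sigma_*^2$, which detailed balance supplies. The probability that a step from $x$ to $y$ lies on a transition path, in either direction, is

$$r(x,y)=q(x)(1-q(y))+q(y)(1-q(x)).\tag{8}$$

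Hence $p=\mathbb E[r(X_0,X_1)]$ is the fraction of time spent on transition paths, and $t_{\rm TP}=p/(2\Phi)$ is their mean duration. In Appendix C we prove that, if $p<1/3$,

$$\sigma_*^2\ge\frac\Phi6(1-3p)^2,\qquad \frac{\sigma_{\rm emp}^2}{\sigma_*^2}\le 1+\frac{2}{(1-3p)^2}.\tag{9}$$

We make no assumption about spectral gaps or exponential waiting times. For rare, short transitions, $p\to0$ and the largest possible gain is a factor of three.

A limit $T\to\infty$ at fixed $P$ may be irrelevant when there are many states, so we also give a bound for finite data. Consider the reversible chains defined by

$$\pi_\theta(x)P_\theta(x,y)=\pi(x)P(x,y)\,[1+\theta(r(x,y)-p)],\qquad|\theta|<1.\tag{10}$$

This family changes the weight of each step in proportion to its probability of being reactive, much as raising or lowering the barrier would.

Let the data be $M$ independent stationary trajectories of $T$ steps each, and set $\tilde n=MT\Phi\,(1+3t_{\rm TP}/(2T))$. For any $a\in(0,1)$ with $p_a=p/(1-a^2)<1/3$, every estimator satisfies

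$$\sup_{|\theta|\le a}\frac{\mathbb E_\theta[(\hat\Phi-\Phi_\theta)^2]}{\Phi^2}\ \ge\ \frac{(1-3p_a)^2}{6\tilde n(1-a)^{-3}+90a^{-2}} .\tag{11}$$

With $a=\tilde n^{-1/3}$, the right side is $(1-3p)^2/(6\tilde n)$ times $1-O(\tilde n^{-1/3})$, uniformly over all chains with $p$ bounded away from $1/3$.

The correction is absent for estimators whose bias has zero derivative at $\theta=0$. These satisfy

$$\frac{\operatorname{Var}\hat\Phi}{\Phi^2}\ge\frac{(1-3p)^2}{6\tilde n}.\tag{12}$$

### 2.4 Variance of the variational estimators

We again assume detailed balance. Let $u$ satisfy the boundary conditions. Cut the window $X_{[t,t+\tau]}$ at each visit to $A\cup B$, and let $g(X_{[t,t+\tau]},u)$ be half the sum over the pieces of the squared change in $u$. This is the function $g$ of Ref. 2: the end pieces give its stopped terms, and the pieces joining $A$ and $B$ give its counting terms.

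The sliding-window EVCN estimator, and the two-lag estimator for $\tau_1<\tau_2$, are

$$\hat L_\tau(u)=\frac{1}{\tau(T-\tau+1)}\sum_{t=0}^{T-\tau}g(X_{[t,t+\tau]},u),\qquad \hat L_{\tau_1,\tau_2}=\frac{\tau_2\hat L_{\tau_2}-\tau_1\hat L_{\tau_1}}{\tau_2-\tau_1}.\tag{13}$$

We associate with them the respective weights

$$w_k=\Big(1-\frac k\tau\Big)_+,\qquad w_k=\frac{(\tau_2-k)_+-(\tau_1-k)_+}{\tau_2-\tau_1},\qquad k\ge1.\tag{14}$$

We also define $J_{s,t}=\prod_{j=s+1}^{t}\mathbb 1_D(X_j)$ and $c_k=\mathbb E[J_{0,k}\Delta_0^2\Delta_k^2]\ge0$.

Let $\hat L$ be either estimator, with fixed lag times. It may be evaluated at $q$, or at a minimizer of $\hat L_{\tau'}$, for any fixed $\tau'$, over any class of functions that contains $q$. In Appendix D we prove that $\sqrt T(\hat L-\Phi)$ and $\sqrt T(\hat L-\Phi_{\rm emp})$ are asymptotically normal with mean zero and respective variances

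$$\sigma_w^2=\sigma_*^2+\sum_{k\ge1}w_k^2c_k,\qquad \delta_w^2=\sum_{k\ge1}(1-w_k)^2c_k.\tag{15}$$

The coefficients satisfy two sum rules:

$$\sum_{k\ge1}c_k=G,\qquad \sum_{k\ge1}k\,c_k=\mathbb E[q_0^2(1-q_0)^2].\tag{16}$$

It follows that the variance of $\hat L_\tau$ is nondecreasing in $\tau$. It equals the optimum $\sigma_*^2$ at $\tau=1$ and tends to $\sigma_{\rm emp}^2$ as $\tau\to\infty$. The variance of $\hat L_{\tau_1,\tau_2}$ lies between that of $\hat L_{\tau_2}$ and that of counting. Moreover, with $\tau$ denoting the longest lag time used,

$$0\le\sigma_{\rm emp}^2-\sigma_w^2\le\Phi\min\Big\{\frac13,\frac{t_{\rm TP}}{2\tau}\Big\},\qquad \delta_w^2\le\Phi\,\frac{t_{\rm TP}}{4\tau}.\tag{17}$$

The advantage is therefore lost on the time scale of a transition path, which is usually far shorter than the waiting time between transitions.

### 2.5 Rate constant

The rate constant is $k_{AB}=\Phi/\rho$, where $\rho=\mathbb E[\bar q_0]$. Its counting estimator is $\Phi_{\rm emp}/(T^{-1}\sum_tC_t)$. Let $m(x)=\mathbb E[S_0\mid X_0=x]$, and let $\bar m=\mathbb E[\bar q_0m_0]/\rho$ be the mean time to reach $A\cup B$ given that $A$ was visited last.

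In Appendix E we consider the model in which detailed balance is not imposed. We show that the asymptotic relative variance of the counting estimator exceeds the optimum by at most

$$\frac1n\Big(\frac1{\sqrt3}+\sqrt{2k_{AB}\bar m}\Big)^2.\tag{18}$$

For two-state kinetics, counting has the Poisson relative variance $1/n$, and $k_{AB}\bar m\to0$. The largest possible gain for the rate constant is then a factor of $3/2$.

## 3 Results

We first use exactly solvable chains to test the constants and the hypotheses, and then turn to molecular data.

### 3.1 A random walk attains the bounds

Take the simple random walk on $\{0,\dots,K\}$ with $A=\{0\}$ and $B=\{K\}$. At either end, it steps inward with probability $1/(1+\nu K)$ and otherwise stays in place, where $\nu\ge0$. Then $q(i)=i/K$, and each directed nearest-neighbor step has stationary probability $1/(2K(1+\nu))$. Direct summation gives

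$$\Phi=\frac1{2K^2(1+\nu)},\qquad p=\frac{1+2K^{-2}}{3(1+\nu)},\qquad G=\frac\Phi3(1-K^{-2}).$$

The times between successive transitions are independent copies of the passage time $H$ from $0$ to $K$. Renewal theory gives $\sigma_{\rm emp}^2=(\Phi/2)\operatorname{Var}H/(\mathbb EH)^2$.

The mean passage time from $i$ is $h(i)=K^2-i^2+\nu K(K-i)$. Before reaching $K$, the walk makes on average $K(1+\nu K)$ visits to $0$ and $2(K-i)$ visits to each interior state $i$. Summing the conditional variances of the martingale $h(X_t)+t$ over these visits gives

$$\operatorname{Var}H=\nu K^2(1+\nu K)+\sum_{i=1}^{K-1}2(K-i)(2i+\nu K)^2=K^4\Big(\frac23+\frac{4\nu}3+\nu^2\Big)+O(K^3).$$

As $K\to\infty$, we have $1-3p\to\nu/(1+\nu)$, and so

$$\frac G\Phi\to\frac13,\qquad \frac{\sigma_{\rm emp}^2}{\Phi}-\frac{(1-3p)^2}{6}\to\frac13,\qquad \frac{\sigma_*^2}{\Phi}-\frac{(1-3p)^2}{6}\to0.$$

The constant in (7) is thus optimal, and both bounds in (9) are sharp at every $p\in(0,1/3)$. For $\nu=0$, $\Delta_t^2$ is constant, so $\sigma_*^2=0$ (see Appendix B) while $p\to1/3$. The threshold $1/3$ therefore cannot be raised.

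### 3.2 Chains for which the gain is unbounded

Detailed balance cannot be dropped from (9). Let $A$ and $B$ be deterministic delay lines of $K$ states. Both end at a hub, which sends the chain to the start of $A$ with probability $\alpha$ and to the start of $B$ otherwise. Then $\Phi=\alpha(1-\alpha)/(K+1)$. At $\alpha=1/2$ the derivative of $\Phi$ vanishes, so $\sigma_*^2=0$, although $p\to0$ as $K\to\infty$. The additive bound (7) still holds, with $\sigma_{\rm emp}^2=G=\Phi/4$.

The factor of three is also specific to two stable states. Connect three states to a hub that enters them with probabilities $\alpha$, $\alpha$, and $1-2\alpha$. Suppose that the target is the probability $\alpha^2$ that two consecutive departures from the hub lead to state 1 and then state 2. From $N$ departures, counting such pairs has asymptotic relative variance $(1-3\alpha^2)/(N\alpha^2)$. Multiplying the two observed frequencies gives $(2-4\alpha)/(N\alpha)$. The ratio diverges as $\alpha\to0$.

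### 3.3 Molecular datasets

The rates and trajectory lengths reported in Ref. 2 determine the scale $(6n)^{-1/2}$ in (12), with $n$ computed from the total simulation time.

| System | Total time | $n$ | $(6n)^{-1/2}$ |
|---|---|---|---|
| AIB$_9$ | 300 μs | 2730 | 0.8% |
| Trp-cage | 208 μs | 16 | 10% |
| Villin | 125 μs | 46 | 6% |

Suppose that these data are modeled as a reversible Markov chain with $p<1/3$ and $t_{\rm TP}\ll T$. Then the last column times $1-3p$ is a floor on the relative standard error of any unbiased estimator, for any features or network architecture. We have not reanalyzed the trajectories to determine $p$.

Equation (17) also affects how tests on such data should be read. When $\tau\gg t_{\rm TP}$, the EVCN rate at the exact committor shares nearly all of its sampling error with $\Phi_{\rm emp}$. Close agreement between the two at long lag times is evidence that the bias is small. It is not evidence that either is close to $\Phi$.

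### 3.4 Summary

For a reversible two-state system with short transition paths, an optimal analysis is worth at most as much as tripling the length of the trajectory. The variational estimator achieves the optimal variance at a single time step. Longer lag times give up that gain.

## 4 Discussion & Conclusions

We have identified how much information about the rate an equilibrium trajectory contains beyond its transition count. The reason that it contains so little can be seen in (5). When two excursions meet at one state, exchanging their futures leaves the likelihood unchanged. This is the pooling mechanism of Ref. 5. The exchange changes the count only if the excursions have different origins and different destinations. The many short excursions near $A$ almost all come from $A$ and return to it, so they contribute almost nothing.

Ref. 2 shows that longer lag times, and the use of two lag times, reduce the bias from an imperfect committor. Our results give the variance side of this tradeoff. Bias can be reduced without losing precision only while the lag time remains short compared with $t_{\rm TP}$.

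Equation (15) assumes that the model class contains $q$ and that $T$ is large. It does not describe the overfitting reported in Ref. 2. The lower bound (11) needs neither assumption.

Larger gains require information that long equilibrium trajectories do not supply. Examples are trajectories started in the transition region [6, 7], an independently computed stationary distribution [8], and knowledge of the equations of motion. For networks of three or more stable states, it remains open which combinations of rates can be estimated much more precisely than by counting.

## Appendix A: Decomposition of the count

Checking the cases $X_{t+1}\in A$, $B$, and $D$ gives $C_t\mathbb 1_B(X_{t+1})+C_{t+1}q_{t+1}=C_tq_{t+1}$. Equivalently,

$$C_t\mathbb 1_B(X_{t+1})=\bar q_t\Delta_t+e_t\Delta_t+C_tq_t-C_{t+1}q_{t+1}.$$

Transitions in the two directions alternate, so the sum of the left side over $0\le t<T$ differs from $T\Phi_{\rm emp}$ by a bounded amount. This proves (4). Taking expectations gives $\Phi=\mathbb E[\bar q_0\Delta_0]$.

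By (3), the terms $e_t\Delta_t$ are martingale differences. They have variance $G$, because $\mathbb E[e_t^2\mid X_{\ge t}]=\bar q_t(1-\bar q_t)$. For any function $\psi$ and any $s$,

$$\mathbb E[e_t\Delta_t\,\psi(X_s,X_{s+1})]=0.\tag{19}$$

To see this, condition on $X_{\le t}$ if $s<t$ and on $X_{\ge t}$ if $s\ge t$. Equation (5) follows.

To prove (7), we adapt the fourth-moment argument that gives the variance of a Brownian exit time. Let

$$Y_t=q_t-q(X_{\bar S_t})=q_t+C_t-1=e_t+d_t,$$

which vanishes unless $X_t\in D$. If $X_{t+1}\in D$, then $Y_t+\Delta_t=Y_{t+1}$. Otherwise $Y_{t+1}=0$, and $Y_t+\Delta_t$ is $\pm1$ if a transition ends at time $t+1$ and $0$ if not. By stationarity,

$$\mathbb E[(Y_0+\Delta_0)^j-Y_0^j]=2\Phi,\qquad j=2,4.$$

The terms linear in $\Delta_0$ have mean zero by (3). The case $j=2$ therefore gives $\mathbb E[\Delta_0^2]=2\Phi$. For $j=4$, we substitute $Y_0=e_0+d_0$ and condition on $X_{\ge0}$:

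$$2\Phi=\mathbb E[6Y_0^2\Delta_0^2+4Y_0\Delta_0^3+\Delta_0^4]=6G+\mathbb E[6d_0^2\Delta_0^2+4d_0\Delta_0^3+\Delta_0^4].$$

Completing the square gives (7). The inequality is strict because $\mathbb E[\Delta_0^2]=2\Phi>0$.

## Appendix B: The smallest attainable variance

This appendix follows the efficiency theory for empirical averages of Markov chains [9]. The additional step is to show that the dependence of the committors on $P$ drops out.

We use the van Trees inequality [10] in the following form. Let the data take finitely many values, with positive probabilities that are smooth in $\theta\in[-a,a]$ and with Fisher information $I(\theta)$. Let $\Phi_\theta$ be smooth, and let $\lambda(\theta)=15(a^2-\theta^2)^2/(16a^5)$, a probability density with Fisher information $10/a^2$. Then every estimator satisfies

$$\sup_{|\theta|\le a}\mathbb E_\theta[(\hat\Phi-\Phi_\theta)^2]\ge\frac{\big(\int\Phi_\theta'\,\lambda\,d\theta\big)^2}{\int I\lambda\,d\theta+10/a^2}.\tag{20}$$

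Set $\psi(x,y)=\bar q(x)(q(y)-q(x))$. By solving the Poisson equation, we can choose $h$ such that

$$\chi(x,y)=\psi(x,y)-\Phi+h(y)-h(x)$$

satisfies $\sum_yP(x,y)\chi(x,y)=0$ for all $x$. Then $\sigma_*^2=\mathbb E[\chi(X_0,X_1)^2]$.

Consider any smooth family $P_\theta$ with $P_0=P$ and fixed allowed jumps, and let a dot denote $d/d\theta$ at $\theta=0$. We differentiate

$$\Phi_\theta=\mathbb E_\theta[\bar q^\theta(X_0)(q^\theta(X_1)-q^\theta(X_0))].$$

The derivatives of both committors vanish outside $D$. By stationarity and (3), their contributions are

$$\mathbb E[\dot{\bar q}_0\Delta_0]=0,\qquad \mathbb E[\bar q_0(\dot q_1-\dot q_0)]=\mathbb E[\dot q_1(\bar q_0-\bar q_1)]=0.$$

We may therefore hold $\psi$ fixed. Since $\mathbb E_\theta\psi=\Phi+\mathbb E_\theta\chi$ and $\chi$ has zero row means under $P$,

$$\dot\Phi=\sum_{x,y}\pi(x)\dot P(x,y)\chi(x,y)=\mathbb E[\chi\,\ell],\qquad \ell=\dot P/P.\tag{21}$$

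If $\sigma_*^2=0$, (6) is trivial. Otherwise, take $P_\theta=P(1+\theta\chi)$ entrywise. Then $\dot\Phi=\sigma_*^2$. The Fisher information is $I(\theta)=T\,i(\theta)+O(1)$, with $i$ continuous and $i(0)=\sigma_*^2$. Letting $T\to\infty$ and then $a\to0$ in (20) gives (6).

Under detailed balance,

$$\bar q_t\Delta_t=\tfrac12\Delta_t^2+(q_{t+1}-\tfrac12q_{t+1}^2)-(q_t-\tfrac12q_t^2).\tag{22}$$

Hence $\chi(x,y)=\frac12(q(y)-q(x))^2-\Phi+\tilde h(y)-\tilde h(x)$ for some $\tilde h$ with mean zero. The function $\gamma(x,y)=\chi(x,y)+2\tilde h(x)$ is symmetric and has mean zero. The step probabilities $\pi(x)P(x,y)(1+\theta\gamma(x,y))$ therefore define a reversible family. It has $\ell=\chi$, so it also yields (6).

Finally, let $\hat P$ be the empirical transition matrix, and let $T_x$ be the number of steps taken from $x$. With probability tending to one, $\hat P$ has the same allowed jumps as $P$, and $\hat P-P=O_{\mathbb P}(T^{-1/2})$. By (21), the error in its rate is

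$$\sum_x\frac{\pi(x)}{T_x}\sum_{t<T:\,X_t=x}\chi(X_t,X_{t+1})+O_{\mathbb P}(T^{-1}).$$

Since $T_x/T\to\pi(x)$, the martingale central limit theorem gives asymptotic normality with variance $\sigma_*^2/T$.

## Appendix C: Bounds under detailed balance

Set $V=\Phi-2G$, so that $V\ge\Phi/3$ by (7). Write $r=r(X_0,X_1)$, $\bar r=\mathbb E[r\mid X_0]$, $\gamma=r-p$, and $\bar\gamma=\bar r-p$. Note that $-p\le\gamma\le1$. Expanding (8) gives

$$r=\Delta_0^2+q_0(1-q_0)+q_1(1-q_1),\qquad p=2\Phi+2\,\mathbb E[q_0(1-q_0)].\tag{23}$$

We first bound the sensitivity of the rate along the family (10), and then its Fisher information.

**Sensitivity of the rate.** For a symmetric weight $b$, define

$$\mathcal E_b(u,v)=\tfrac12\mathbb E[b(X_0,X_1)(u_1-u_0)(v_1-v_0)],\qquad\mathcal E_b(u)=\mathcal E_b(u,u).$$

By (23), detailed balance, and the identity $\mathbb E[\Delta_0^4]=2\Phi-6G$,

$$\mathcal E_\gamma(q)=\tfrac12\mathbb E[\Delta_0^4]+G-p\Phi=V-p\Phi.$$

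We apply (2) to the chain (10), writing $u=q-\theta\zeta$ with $\zeta=0$ outside $D$. Since $\mathcal E_1(q,\zeta)=0$,

$$\Phi_\theta=\Phi+\theta(V-p\Phi)-\theta^2Q(\theta),\qquad Q(\theta)=\max_\zeta\{2\mathcal E_\gamma(q,\zeta)-\mathcal E_{1+\theta\gamma}(\zeta)\}.$$

In particular, $\dot\Phi=V-p\Phi$. The Cauchy–Schwarz inequality gives $0\le Q(0)\le\mathcal E_{\gamma^2}(q)\le\Phi$.

For $0\le\theta\le a$, we have $1+\theta\gamma\ge1-\theta p$ and $1-\theta\gamma\le1+\theta p$. Rescaling $\zeta$ then shows that $Q(\theta)\le Q(0)/(1-\theta p)$ and $Q(-\theta)\ge Q(0)/(1+\theta p)$. Consequently,

$$\Phi_\theta-\Phi_{-\theta}\ge2\theta\Big(V-p\Phi-\frac{\theta^2p\,\Phi}{1-\theta^2p^2}\Big)\ge2\theta(V-p_a\Phi).$$

The density $\lambda$ is even and decreases on $[0,a]$, so integration by parts gives

$$\int\Phi_\theta'\lambda\,d\theta=\int_0^a(\Phi_\theta-\Phi_{-\theta})(-\lambda')\,d\theta\ge V-p_a\Phi.\tag{24}$$

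**Fisher information.** The family has $\pi_\theta=\pi(1+\theta\bar\gamma)$ and $P_\theta=P(1+\theta\gamma)/(1+\theta\bar\gamma)$. Thus $\ell=r-\bar r$, and the information in one trajectory is

$$I(\theta)=\mathbb E\Big[\frac{\bar\gamma^2}{1+\theta\bar\gamma}\Big]+T\,\mathbb E\Big[\frac{(r-\bar r)^2}{(1+\theta\gamma)(1+\theta\bar\gamma)^2}\Big].$$

Let $\beta=\mathbb E[\mathbb 1_{D^{\mathsf c}}(X_0)\bar r^2]$. We have $r=q_0+(1-2q_0)q_1$. The conditional mean of $\Delta_0$ given $X_0$ is zero on $D$ and $\pm\bar r$ outside $D$. Therefore

$$\mathbb E[(r-\bar r)^2]=\mathbb E[(1-2q_0)^2\Delta_0^2]-\beta=2\Phi-4G-\beta=2V-\beta.$$

On $D$, we have $\bar r^2=4q_0^2(1-q_0)^2\le q_0(1-q_0)$. Together with (23), this gives $\mathbb E[\bar\gamma^2]\le\beta+p/2$. Since $T\ge1$,

$$I(\theta)\le(1-|\theta|)^{-3}(2VT+p/2).\tag{25}$$

**Conclusion.** Inserting (24) and (25) into (20), for $M$ independent trajectories, bounds the worst-case mean squared error from below by

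$$\frac{(V-p_a\Phi)^2}{M(1-a)^{-3}(2VT+p/2)+10/a^2}.$$

This expression increases with $V$ for $V>p_a\Phi$. We may therefore replace $V$ by $\Phi/3$, which gives (11) because $9M(2T\Phi/3+p/2)=6\tilde n$.

The same replacement in the Cramér–Rao bound $\operatorname{Var}\hat\Phi\ge\dot\Phi^2/(MI(0))$ gives (12). Finally, (21) and the Cauchy–Schwarz inequality give

$$\sigma_*^2\ge\frac{\dot\Phi^2}{\mathbb E[\ell^2]}\ge\frac{(V-p\Phi)^2}{2V}\ge\frac\Phi6(1-3p)^2.$$

Combining this with (5) and (7) proves (9).

## Appendix D: Dependence on the lag time

Two steps $s<s'$ in a window belong to the same piece exactly when $J_{s,s'}=1$. Expanding the squares that define $g$ gives

$$g(X_{[t,t+\tau]},q)=\frac12\sum_{t\le s<t+\tau}\Delta_s^2+\sum_{t\le s<s'<t+\tau}W_{s,s'},\qquad W_{s,s'}=J_{s,s'}\Delta_s\Delta_{s'}.$$

Away from the ends of the trajectory, a pair of steps at distance $k$ belongs to $(\tau-k)_+$ windows. For either estimator in (13), it follows that

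$$T\hat L(q)=\sum_{t=0}^{T-1}\Big(\frac12\Delta_t^2+\sum_{k\ge1}w_kW_{t-k,t}\Big)+O(1),\tag{26}$$

where the remainder is bounded in terms of the lag times alone. Apart from the factor $J$, weighted sums of this form are familiar from two-scale and kernel estimators of quadratic variation [11, 12].

Under detailed balance, $e_t=Y_t=\sum_{k\ge1}J_{t-k,t}\Delta_{t-k}$. The partial sums are differences of committor values, so they are bounded by one. Hence $e_t\Delta_t=\sum_kW_{t-k,t}$, with convergence in mean square. By (4) and (22), *counting is the case of (26) in which $w_k=1$ for all $k$*.

The variable $W_{s,t}$ depends on $X_s,\dots,X_{t+1}$ and vanishes unless both $X_{s+1}$ and $X_t$ are in $D$. By (3) and $\bar q=1-q$,

$$\mathbb E[W_{s,t}\mid X_{\le t}]=0,\qquad\mathbb E[W_{s,t}\mid X_{\ge s+1}]=0.$$

Two distinct variables $W_{s,t}$ and $W_{s',t'}$ are therefore orthogonal: the first identity applies if $t\ne t'$, and the second if $s\neq s'$. Each $W_{s,t}$ is also orthogonal to every function of a single step $(X_j,X_{j+1})$, because either $j+1\le t$ or $j\ge s+1$.

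Since $\mathbb E[W_{0,k}^2]=c_k$, the martingale central limit theorem gives (15) for $u=q$. Orthogonality also gives $\sum_kc_k=\mathbb E[e_0^2\Delta_0^2]=G$.

For the second sum rule, observe that exactly $k$ pairs $s<0\le t$ have $t-s=k$. For each of them, $J_{s,t}=J_{s,0}J_{-1,t}$. Thus

$$\sum_kk\,c_k=\mathbb E\Big[\Big(\sum_{s<0}J_{s,0}\Delta_s^2\Big)\Big(\sum_{t\ge0}J_{-1,t}\Delta_t^2\Big)\Big].$$

Given $X_0$, the two factors are independent, and by detailed balance they have the same law. The second is the quadratic variation of the martingale $q(X_{t\wedge S_0})$, which ends at $0$ or $1$. Its conditional mean is therefore $q_0(1-q_0)$. This proves (16).

By (23), $\sum_kkc_k\le p/8=\Phi t_{\rm TP}/4$. Both sets of weights satisfy $(1-k/\tau)_+\le w_k\le1$, where $\tau$ is the longest lag time. Hence $1-w_k^2\le2k/\tau$ and $(1-w_k)^2\le k/\tau$, which proves (17).

It remains to replace $q$ by a trained committor $\hat u$. Each $\hat L_\tau$ is a quadratic polynomial in the finitely many values of $u$ on $D$. For $\eta$ supported on $D$, expanding $g$ and using (3) gives, as in Ref. 2,

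$$\mathbb E[\hat L_\tau(q+\eta)]=\Phi+\tau^{-1}\langle\eta,(\mathrm{Id}-P_D^\tau)\eta\rangle_\pi .$$

Here $P_D$ is the restriction of $P$ to $D$. It is self-adjoint and has spectral radius less than one.

The gradient of $\hat L_\tau$ at $q$ is thus a time average with mean zero, so it is $O_{\mathbb P}(T^{-1/2})$. The Hessian converges to a positive definite matrix. The inequality $\hat L_{\tau'}(\hat u)\le\hat L_{\tau'}(q)$ then forces $\hat u-q=O_{\mathbb P}(T^{-1/2})$. It follows that $\hat L(\hat u)-\hat L(q)=O_{\mathbb P}(T^{-1})$, which leaves (15) unchanged.

## Appendix E: Rate constant

Define

$$\mu_t=\mathbb 1_D(X_t)(1+m_{t+1}-m_t),\qquad \varphi(x,y)=\bar q(x)+m(y)(\bar q(x)-\bar q(y)).$$

The $\mu_t$ are martingale differences. Because $m$ vanishes outside $D$, we have $m_{t+1}(C_{t+1}-C_t)=0$. Therefore

$$C_t=\varphi(X_t,X_{t+1})+e_t\mu_t+m_te_t-m_{t+1}e_{t+1}.\tag{27}$$

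Along any family $P_\theta$, (3) gives

$$\rho_\theta=\mathbb E_\theta[\bar q^\theta(X_0)+m(X_1)(\bar q^\theta(X_0)-\bar q^\theta(X_1))],$$

with $m$ held fixed. The contribution of $\dot{\bar q}$ to the derivative is $\mathbb E[\dot{\bar q}_0\mu_0]=0$. The argument of Appendix B thus applies to $\log k_{AB}$, with the single-step function $(\psi-k_{AB}\varphi)/\Phi$ in place of $\psi$. The asymptotic variance of its time average is the optimal one.

By (4), (27), and the delta method, the relative error of the counting estimator is, to leading order, this time average plus that of $e_t(\Delta_t-k_{AB}\mu_t)/\Phi$. The two averages are uncorrelated, by the proof of (19). The excess relative variance is therefore

$$\frac{\mathbb E[e_0^2(\Delta_0-k_{AB}\mu_0)^2]}{n\,\Phi}.$$

Using $\bar q(1-\bar q)\le\bar q$, the identity $C_0m_1^2=C_1m_1^2$, and stationarity,

$$\mathbb E[e_0^2\mu_0^2]\le\mathbb E[C_0\mu_0^2]=\mathbb E\big[C_0\mathbb 1_D(X_0)\big(m_1^2-(m_0-1)^2\big)\big]\le2\,\mathbb E[C_0m_0]=2\rho\bar m.$$

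The triangle inequality in $L^2$ and (7) now give (18).
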